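# Exact conditions for functional limit theorems on the whole line for the Nelson-Aalen and Kaplan-Meier estimators under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For right censored observations of a stationary time series we prove functional limit theorems for the Kaplan-Meier estimator, and for a weighted Nelson-Aalen estimator, in the supremum norm over the entire support of the lifetime. They rest on a linearisation that needs only a variance bound. For mixing data we find an integral test that is necessary and sufficient for convergence to hold for all sequences with given marginals and mixing rate. For subordinated Gaussian long range dependent data we find a tail condition that is necessary and sufficient for each individual sequence.

## 1. Introduction

Anevski [1] derived functional limit theorems for the Nelson-Aalen and Kaplan-Meier estimators for stationary data, and applied them to $\phi$-mixing and long range dependent sequences. The convergence there is uniform on compact intervals on which the probability of being at risk stays away from zero. A confidence band for the entire survival curve needs convergence on the whole support. For independent data this was proved by Gill [13] and Ying [23] under the condition $\int dF/(1-G)<\infty$, where $F$ and $G$ are the distribution functions of the lifetime and the censoring time. In this paper we determine how much censoring can be allowed when the data are dependent.

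Neither of the two standard approaches answers this question. The martingale structure used in [13, 23] is lost under dependence. The approach through smooth functionals of empirical processes, used by Breslow and Crowley [4] and in [1], involves division by the proportion at risk, which tends to zero in the tail. We instead cut the time axis into intervals on which the probability of being at risk is halved, and bound the nonlinear remainder on each of them by second moments alone. This reduces the problem to a linear one, for any dependence structure.

Earlier work on dependent censored data includes Ying and Wei [24] and Cai [5, 6] for mixing sequences, and Leonenko and Sakhno [15] for long range dependence. As far as we know, the functional limit theorems in this literature are confined to compact intervals as above. Weighted and function indexed empirical processes of mixing data are treated by Doukhan et al. [11], Shao and Yu [20] and, for geometric strong mixing, Dedecker et al. [7]. Those results give sufficient conditions for linear statistics, but do not linearise the estimators in the tail.

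Several tools are borrowed. Summing covariance bounds by random signs is taken from Rio [19]. The treatment of long memory combines the reduction principle of Dehling and Taqqu [8] with hypercontractivity, as used by Sly and Heyde [21]. Our counterexamples hold rare values for a long time, as in Doukhan et al. [10], and are built from Matheron's dead leaves model [16]. The integral test is of Chibisov-O'Reilly type, cf. [18].

Section 2 contains the linearisation (Theorem 1) and the general limit theorem (Theorem 2). Section 3 gives the exact conditions for mixing data (Theorem 3) and long range dependent data (Theorem 4). The proofs are in Appendix A.

## 2. Limit theorems on the whole line; general dependence structures

Let $\{(T_i,C_i)\}$ be a strictly stationary sequence of lifetimes and censoring times. We assume that $T_0$ and $C_0$ are independent, with continuous distribution functions $F$ and $G$ vanishing at $0$. The value $C_0=\infty$ is allowed. We observe $X_i=(Z_i,\delta_i)$, $i=1,\ldots,n$, where $Z_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. Different observations may be tied. Put
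$$S=1-F,\quad \bar G=1-G,\quad Y=S\bar G,\quad \Lambda=-\log S,\quad \tau=\sup\{t:S(t)>0\}\le\infty .$$
We assume that $\bar G>0$ on $[0,\tau)$, since otherwise part of $S$ cannot be estimated.

Write $P_nf=n^{-1}\sum_{i=1}^nf(X_i)$, $Y_n(t)=P_n1_{\{z\ge t\}}$ and $H_n^1(t)=P_n(\delta1_{\{z\le t\}})$. The Nelson-Aalen and Kaplan-Meier estimators are
$$\Lambda_n(t)=\int_0^t\frac{dH^1_n}{Y_n},\qquad S_n(t)=\prod_{u\le t}(1-\Delta\Lambda_n(u)).$$
For $t<\tau$ define
$$\ell_t^+(z,\delta)=\frac{\delta1_{\{z\le t\}}}{Y(z)},\qquad \ell_t^-(z,\delta)=\int_0^t\frac{1_{\{z\ge u\}}}{Y(u)}\,d\Lambda(u),\qquad \ell_t=\ell_t^+-\ell_t^- .$$
Both $\ell_t^+$ and $\ell_t^-$ are nondecreasing in $t$ and have mean $\Lambda(t)$. The linear part of the estimators is
$$L_n(t)=P_n\ell_t=\int_0^t\frac{dM_n}{Y},\qquad\text{where } M_n(t)=H_n^1(t)-\int_0^tY_n\,d\Lambda .$$

Let $\mathbf D$ be the space of cadlag functions on $[0,\tau)$ with a finite limit at $\tau$, equipped with the supremum norm over all of $[0,\tau)$. Weak convergence, written $\Rightarrow$, is in the sense of outer expectations, with tight limits. Since $S_n-S$ is constant from $\tau$ on, its convergence in $\mathbf D$ is convergence on the whole half line.

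**Assumption 1.** There are $\kappa>0$ and functions $e_n:[0,\tau)\to(0,\infty)$ such that $Y^\kappa e_n$ is nondecreasing and
$$\operatorname{Var}(P_nf)\le Y(t)^2e_n(t)^2\qquad\text{whenever } |f(z,\delta)|\le 1_{\{z>t\}} .$$

Thus $e_n(t)$ bounds the relative error of averages over the risk set at $t$. The basic estimate is the following.

**Lemma 1.** *Let Assumption 1 hold, let $Y(s')=Y(s)/2>0$, and put*
$$\rho=\sup_{s\le t\le s'}\Big|\int_{(s,t]}d(\Lambda_n-\Lambda-L_n)\Big|+\sum_{s<u\le s'}\Delta\Lambda_n(u)^2+\sup_{s\le t\le s'}(L_n(t)-L_n(s))^2 .$$
*Then $E\min(1,\rho)\le Ke_n(s)^{4/3}$, with $K$ an absolute constant.*

It follows that both estimators are asymptotically linear as far out as the relative error is small.

**Theorem 1.** *Let Assumption 1 hold, and let $u_n<\tau$ satisfy $e_n(u_n)\to0$. Then*
$$\sup_{t\le u_n}\frac{|\Lambda_n(t)-\Lambda(t)-L_n(t)|+|S_n(t)/S(t)-1+L_n(t)|}{e_n(t)}=O_P\big(e_n(u_n)^{1/3}\big).$$

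Now let $a_n\to0$ be positive norming constants, and put $A_n(b,\eta)=\{t\ge b:S(t)\ge\eta a_n\}$.

**Assumption 2.** (i) There is a continuous process $L$ on $[0,\tau)$ such that $a_n^{-1}L_n\Rightarrow L$ in the supremum norm on $[0,b]$, for each $b<\tau$.

(ii) For each $b<\tau$ we have $e_n(b)=O(a_n)$, and for each $\eta>0$
$$\lim_{b\uparrow\tau}\limsup_{n\to\infty}\sup_{t\in A_n(b,\eta)}a_n^{-1}S(t)e_n(t)=0 .$$

Part (i) follows, by partial integration, from the basic assumption of [1] when the limits there are continuous.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $a_n^{-1}(S_n-S)$ converges weakly in $\mathbf D$, to a process that tends to $0$ at $\tau$, if and only if*
$$\lim_{b\uparrow\tau}\limsup_{n\to\infty}P\Big(\sup_{t\in A_n(b,\eta)}S(t)|L_n(t)|>\epsilon a_n\Big)=0\quad\text{for all }\epsilon,\eta>0.\tag{1}$$
*In that case*
$$a_n^{-1}(S_n-S)\Rightarrow-SL,\qquad a_n^{-1}\min(S,S_n)(\Lambda_n-\Lambda)\Rightarrow SL\qquad\text{in }\mathbf D.\tag{2}$$

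A weight is needed for the Nelson-Aalen estimator, since $\Lambda_n$ is bounded and $\Lambda$ is not.

## 3. Applications to mixing and long range dependent data

The mixing coefficients of a sequence are
$$\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|,\qquad\phi(k)=\sup|P(B|A)-P(B)|.$$
The suprema are over all $j$, all events $A$ of positive probability determined by the terms up to $j$, and all events $B$ determined by the terms from $j+k$ on.

Fix a rate $\alpha_1\ge\alpha_2\ge\ldots\ge0$ such that, for some $\nu>1$ and $K_0\ge1$,
$$\alpha_k\le K_0(j/k)^\nu\alpha_j,\qquad1\le j\le k.\tag{3}$$
This includes the summable polynomial rates, geometric rates, finite range dependence and independence. For $0<p\le1$ let
$$q(p)=\min\{k\ge1:\alpha_k\le p\}.$$
We consider three models, each with its own function $\theta$ on $[0,\tau)$.

* **(A)** The sequence $\{X_i\}$ has $\alpha(k)\le\alpha_k$. Put $\theta=q(S\bar G)\,S/\bar G$.
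* **(B)** The sequences $\{T_i\}$ and $\{C_i\}$ are independent of each other, $\{C_i\}$ has $\alpha(k)\le\alpha_k$, and $\{T_i\}$ has $\alpha(k)=O(k^{-\nu})$. Put $\theta=q(\bar G)\,S/\bar G$.
* **(C)** The sequence $\{X_i\}$ has $\phi(k)=O(k^{-\nu})$. Put $\theta=S/\bar G$.

**Theorem 3.** *Fix $F$, $G$, a rate satisfying (3), and one of the three models. If*
$$\int_0^\tau\exp\Big(-\frac{\epsilon}{\theta(t)}\Big)\,d\Lambda(t)<\infty\quad\text{for every }\epsilon>0,\tag{4}$$
*then (2) holds for every sequence in the model, with $a_n=n^{-1/2}$ and with $L$ a centered Gaussian process with*
$$EL(s)L(t)=\sum_{k\in\mathbf Z}E\,\ell_s(X_0)\ell_t(X_k).$$
*If (4) fails, the model contains a sequence, with the given $F$ and $G$, for which no subsequence of $n^{1/2}(S_n-S)$ converges weakly in $\mathbf D$.*

**Note 1.** The condition $\sum\phi(k)^{1/2}<\infty$ of [1] implies $\phi(k)=o(k^{-2})$, so it is covered by (C). In (C), and in (B) with i.i.d. censoring times, the Gill-Ying condition reads $\int\theta\,d\Lambda<\infty$. It implies (4), since $e^{-\epsilon/\theta}\le\theta/\epsilon$. The example $\bar G=S(1+\Lambda)$ shows that (4) is strictly weaker.

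We turn to long range dependence. Let $h_k$ be the Hermite polynomials.

**Assumption 3.** We have $X_i=g(\xi_i,\xi_i')$ with $g$ measurable. Here $\{\xi_i\}$ is a stationary standard Gaussian sequence with $\operatorname{Cov}(\xi_0,\xi_k)=k^{-d}l_0(k)$, $l_0$ is slowly varying, and $\{\xi_i'\}$ is i.i.d. and independent of $\{\xi_i\}$. The smallest $r\ge1$ for which $E(h_r(\xi_0)|X_0)$ is not a.s. zero satisfies $0<rd<1$.

The variables $\xi'_i$ allow, for instance, i.i.d. censoring of long range dependent lifetimes. Let $\bar h_n=n^{-1}\sum_{i=1}^nh_r(\xi_i)$ and $a_n^2=\operatorname{Var}(\bar h_n)$. Then $a_n^2$ is asymptotically proportional to $n^{-rd}l_0(n)^r$, and $a_n^{-1}\bar h_n$ converges in law to a variable $z_r$, cf. [9, 22]. Put $J(f)=E[f(X_0)h_r(\xi_0)]/r!$.

**Theorem 4.** *Let Assumption 3 hold, and let $x_n$ solve $Y(x_n)=1/n$. Then $a_n^{-1}(S_n-S)$ converges weakly in $\mathbf D$ if and only if*
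$$S(x_n)=o(a_n).\tag{5}$$
*In that case (2) holds with $L(t)=J(\ell_t)z_r$.*

**Example 1.** Let $\bar G=S^\beta$ with $\beta>0$, let $\alpha_k=k^{-\nu}$, and let $l_0$ have a finite positive limit. The exact conditions are as follows.

| Dependence | Condition |
|---|---|
| Model (A) | $\beta<(\nu-1)/(\nu+1)$ |
| Model (B) | $\beta<\nu/(\nu+1)$ |
| Model (C) | $\beta<1$ |
| Assumption 3 | $\beta<2/(rd)-1$ |

## 4. Comments

On compact intervals the amount of censoring does not affect whether a limit theorem holds. On the whole line it does, in a way determined by the dependence. Under strong mixing the Gill-Ying condition is no longer sufficient. Under long memory heavier censoring is allowed, because the rate of convergence is slower. Condition (5) is the counterpart for censored data of the transition between Hermite and stable limits in [21].

Our limits differ in two respects from those displayed in [1]. The Kaplan-Meier limit carries a minus sign. Also, under mixing, the covariance of $L$ is in general not a constant multiple of the covariance for independent data.

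The necessity in Theorem 3 concerns a model as a whole, and particular sequences in it may behave better. We have not treated discontinuous $F$ or $G$, or mixing rates that violate (3).

## Appendix A. Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. We often use the following identity. If $\Phi(f)$ is a random variable depending linearly on $f$, then
$$\sum_k\operatorname{Var}\Phi(f_k)=\text{the average over all signs of }\operatorname{Var}\Phi\Big(\sum_k\pm f_k\Big).\tag{A.1}$$

**Proof.** (Lemma 1) Write $p=Y(s)$ and $e=e_n(s)$. We may assume $e\le1$. Let $m=\lceil e^{-4/3}\rceil$, and choose $s=v_0<\ldots<v_m=s'$ with $Y(v_{k-1})-Y(v_k)=p/(2m)$. Almost surely no $Z_i$ equals any $v_k$. Put $V_k=(v_{k-1},v_k]$ and
$$b_k=\frac1pP_n\Big(1_{\{z\in V_k\}}+\int_{V_k}1_{\{z\ge u\}}d\Lambda(u)\Big),\qquad B=\sum_{k=1}^m\Big(b_k+\frac1m\Big)^2 .$$
The total variations of $M_n$ and $L_n$ on $V_k$ are at most $pb_k$ and $2b_k$. We have $Eb_k\le1/m$ and $\Lambda(s')-\Lambda(s)\le\log2$. Hence (A.1) and Assumption 1 give
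$$\sum_k\operatorname{Var}b_k\le4e^2,\qquad\sum_kEM_n(V_k)^2\le4p^2e^2,\qquad EB\le Ke^{4/3}.$$

By Chebyshev's inequality, $Y_n(s')\ge p/4$ outside an event of probability at most $16e^2$. Suppose this inequality holds. Then the second term of $\rho$ is at most $16B$. On $(s,s']$ we have $d(\Lambda_n-\Lambda-L_n)=\chi\,dM_n$, where $\chi=1/Y_n-1/Y$. Moreover
$$|\chi(v_{k-1})|\le\frac8{p^2}|Y_n-Y|(v_{k-1}),\qquad\sup_{u\in V_k}|\chi(u)-\chi(v_{k-1})|\le\frac{16}p\Big(b_k+\frac1m\Big).$$
So the first term of $\rho$ is at most
$$\frac8{p^2}\sum_k|Y_n-Y|(v_{k-1})\,|M_n(V_k)|+16B .$$
By the Cauchy-Schwarz inequality, this bound has expectation at most $16m^{1/2}e^2+16EB\le Ke^{4/3}$.

For the third term let $\lambda_k=L_n(v_k)-L_n(s)$. Since $\sum_k|\ell_{v_k}-\ell_{v_{k-1}}|\le(4/p)1_{\{z>s\}}$, both $E\lambda_k^2$ and $\sum_kE(\lambda_k-\lambda_{k-1})^2$ are at most $16e^2$. Therefore
$$E\max_k\lambda_k^2\le\sum_kE|\lambda_k+\lambda_{k-1}|\,|\lambda_k-\lambda_{k-1}|\le Km^{1/2}e^2\le Ke^{4/3}.$$
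The third term of $\rho$ is at most $2\max_k\lambda_k^2+8B$, and the lemma follows. ∎

**Proof.** (Theorem 1) Let $s_0=0$ and $Y(s_i)=2^{-i}$, and let $\rho_i$ be the variable of Lemma 1 for $[s_i,s_{i+1}]$. Put
$$\Sigma_n=\sum_{i:\,s_i\le u_n}\frac{\min(1,\rho_i)}{e_n(s_i)} .$$
The function $e_n$ is nondecreasing, and $e_n(s_{i+1})\ge2^\kappa e_n(s_i)$. So Lemma 1 gives $E\Sigma_n\le Ke_n(u_n)^{1/3}$.

With probability tending to one, $\Sigma_n\le1$. For large $n$, all the $\rho_i$ in the sum are then at most $1/4$. On this event, for $t\le u_n$,
$$|\Lambda_n-\Lambda-L_n|(t)+\sum_{u\le t}\Delta\Lambda_n(u)^2\le\sum_{s_i\le t}\rho_i\le e_n(t)\Sigma_n,$$
$$L_n(t)^2\le\Big(\sum_{s_i\le t}\rho_i^{1/2}\Big)^2\le\Sigma_n\sum_{s_i\le t}e_n(s_i)\le Ke_n(t)\Sigma_n .$$
Since $|\log(1-x)+x|\le x^2$ for $0\le x\le1/2$, the first line gives $|\log(S_n/S)+L_n|\le e_n\Sigma_n$ on $[0,u_n]$. The second line, with $|e^x-1-x|\le x^2$ for $|x|\le1$, then gives $|S_n/S-1+L_n|\le Ke_n\Sigma_n$ there. ∎

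**Proof.** (Theorem 2) Fix $\eta>0$, and let $u_n$ be the largest solution of $S(u_n)=\eta a_n$. Then $u_n\to\tau$. Assumption 2(ii) gives $e_n(u_n)\to0$ and $\sup_{[0,u_n]}Se_n=O(a_n)$. By Theorem 1,
$$\sup_{[0,u_n]}\big(|S_n-S+SL_n|+S|\Lambda_n-\Lambda-L_n|\big)=o_P(a_n).\tag{A.2}$$
In particular both convergences in (2) hold on every $[0,b]$, $b<\tau$.

For $t\ge u_n$, monotonicity and the relations $dS_n=-S_n(\cdot-)\,d\Lambda_n$ and $dS=-S\,d\Lambda$ give
$$|S_n-S|(t)\le\eta a_n+|S_n-S|(u_n),$$
$$\big(\min(S,S_n)|\Lambda_n-\Lambda|\big)(t)\le\big(S|\Lambda_n-\Lambda|\big)(u_n)+S_n(u_n)+S(u_n).$$
Let $W_n$ be either process in (2). Since $\eta$ is arbitrary, these bounds, (A.2) and (1) imply
$$\lim_{b\uparrow\tau}\limsup_{n\to\infty}P\Big(\sup_{t\ge b}|W_n(t)|>\epsilon\Big)=0\quad\text{for all }\epsilon>0.\tag{A.3}$$
The portmanteau theorem, applied on compact intervals, now shows that $SL\to0$ at $\tau$ almost surely. Then (2) follows by approximating $W_n$ with $W_n1_{[0,b)}$, cf. Theorem 3.2 in [2].

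Conversely, weak convergence of $W_n=a_n^{-1}(S_n-S)$ to a process tending to $0$ at $\tau$ implies (A.3). Together with (A.2) this gives (1). ∎

For Theorem 3 we need two more lemmas. In the $\phi$-mixing case we set $q\equiv1$. From (3),
$$\alpha_k\le K_0\,p\,(q(p)/k)^\nu\ \text{ for }k\ge q(p),\qquad q(xp)\le Kx^{-1/\nu}q(p)\ \text{ for }0<x\le1 .\tag{A.4}$$
If $\zeta$ is determined by the past and $\zeta'$ by the future at distance $k$, the classical covariance inequalities, cf. [3], state that
$$|\operatorname{Cov}(\zeta,\zeta')|\le\min\big(4\alpha(k)\|\zeta\|_\infty,\ 2\phi(k)E|\zeta|\big)\,\|\zeta'\|_\infty .\tag{A.5}$$

Call a finite sequence, not necessarily stationary, *admissible* if $\alpha(k)\le\alpha_k$ or, in the $\phi$-mixing case, if $\phi(k)\le K_0k^{-\nu}$. For admissible $\zeta_1,\ldots,\zeta_n\in[0,1]$ with $\sum_iE\zeta_i\le np$,
$$\sum_{i,i'}|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le Knp\,q(p).\tag{A.6}$$
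To see this, use $|\operatorname{Cov}(\zeta_i,\zeta_{i+k})|\le E\zeta_i$ for $k<q(p)$, and (A.4) and (A.5) for the other lags.

**Lemma 2.** *Let $f_1,\ldots,f_n$ be an admissible sequence of random nondecreasing right continuous functions from $[s,s']$ to $[0,1]$. Suppose $f_i(s)=0$ and $\sum_iEf_i(s')\le np$, where $0<p\le1$. Put $N=np/q(p)$. Then for all $y>0$,*
$$P\Big(\sup_t\Big|\sum_{i=1}^n(f_i(t)-Ef_i(t))\Big|>y\sqrt{np\,q(p)}\Big)\le Ke^{-cy^2}+KN^{-c},$$
*where $K$ and $c$ depend only on $K_0$ and $\nu$.*

**Proof.** We may assume $N\ge3$ and $\sum_iEf_i(s')>0$. By monotonicity in $y$ it suffices to treat $1\le y\le(\log N)^{1/2}$, with $Ky$ in place of $y$ on the left. Put
$$q=q(p),\qquad\sigma=\sqrt{npq}=q\sqrt N,\qquad h=\lceil qN^{1/(\nu+1)}\rceil,\qquad\gamma=\frac12-\frac1{\nu+1}>0 .$$
Then $h/\sigma\le2N^{-\gamma}$. In the strongly mixing case (A.4) gives $\lceil n/h\rceil\alpha_h\le2K_0$. In the $\phi$-mixing case $np\,\phi(h)/\sigma\le K_0N^{-\gamma}$.

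*Discretisation.* Let $2^{m-1}<\sqrt N\le2^m$. Choose $0=f_i^0\le f_i^1\le\ldots\le f_i^{2^m}=f_i(s')$ such that
$$\sum_iEf_i^k=k2^{-m}\sum_iEf_i(s').$$
For $0<k<2^m$ this is done by taking the first point $v_k$ at which $\sum_iEf_i$ reaches or passes the required value. We let $f_i^k$ be a convex combination of $f_i(v_k-)$ and $f_i(v_k)$, with nonrandom weights not depending on $i$. For each $t$ there is then a $k$ with $f_i^k\le f_i(t)\le f_i^{k+1}$ for all $i$. So the supremum in the lemma exceeds the corresponding maximum over $k$ by at most $np2^{-m}\le\sigma$.

Split $\{1,\ldots,n\}$ into $\lceil n/h\rceil$ consecutive blocks of length $h$, the last possibly shorter. Level $l$, for $0\le l\le m$, consists of the $2^l$ dyadic subintervals $I=(k,k']$ of $(0,2^m]$ of length $2^{m-l}$. Let $U_j(I)$ be the sum over block $j$ of the centered variables $f_i^{k'}-f_i^k$, divided by $\sigma$. Within level $l$,
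$$\sum_I|U_j(I)|\le4N^{-\gamma},\qquad\sum_j\sum_IE|U_j(I)|\le\frac{2np}\sigma,\qquad\sum_jEU_j(I)^2\le K2^{-2\gamma l}.$$
The last bound follows from (A.6), (A.4) and $2\gamma\le1-1/\nu$.

*Conditional moments.* Let $E_j$ denote conditional expectation given the blocks $j+2,j+3,\ldots$. If $\zeta$ is determined by block $j$, then (A.5) bounds $E|E_j\zeta-E\zeta|$ by both $4\alpha(h)\|\zeta\|_\infty$ and $2\phi(h)E|\zeta|$. Apply this to $\sum_I\pm U_j(I)$ and to $\sum_I\pm U_j(I)^2$. Since $\max_I|x_I|$ is at most the average over the signs of $|\sum_I\pm x_I|$, we get at each level
$$\sum_jE\max_I|E_jU_j(I)|\le KN^{-\gamma},\qquad\sum_jE\max_I\big|E_j[U_j(I)^2]-E[U_j(I)^2]\big|\le KN^{-2\gamma}.$$
By Markov's inequality, outside an event of probability $K(m+1)N^{-\gamma}\le KN^{-c}$ we have
$$\sum_l\sum_j\max_{I\text{ of level }l}|E_jU_j(I)|\le1,\qquad\sum_jE_j[U_j(I)^2]\le K2^{-2\gamma l}+N^{-\gamma}\le K2^{-2\gamma l},\tag{A.7}$$
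the latter for all $l$ and all $I$ of level $l$.

*Martingale bound.* For $j$ of fixed parity, taken in decreasing order, the variables $U_j(I)-E_jU_j(I)$ are martingale differences bounded by $8N^{-\gamma}$. Freedman's inequality [12] states that a sum $M$ of martingale differences bounded by $b$, with sum of conditional variances $V$, satisfies
$$P(|M|\ge x,\ V\le v)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$
Take $x=y2^{-\gamma l/2}$, and note that $yN^{-\gamma}\le KN^{-3\gamma/4}\le K2^{-3\gamma l/2}$. The probability that (A.7) holds and the martingale sum exceeds $x$ in modulus is then at most $2\exp(-cy^22^{\gamma l})$. Summing over the two parities, the $2^l$ intervals and the levels gives at most $Ke^{-cy^2}$.

Each $(0,k]$ is a disjoint union of dyadic intervals, at most one from each level. So outside the exceptional events the supremum is at most $\sigma(2+2y\sum_l2^{-\gamma l/2})\le Ky\sigma$. ∎

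**Lemma 3.** *Let $\mu$ be a probability measure on a Borel space, and let $Q$ be a measurable function with values in $\{1,2,\ldots\}$. There is a stationary sequence $\{V_i\}$ with marginal $\mu$ and $\alpha(k)\le\mu(Q>k)$, and there are constants $c_k\in[2/5,1]$, such that*
$$Ef(V_0)g(V_k)=c_k\int fg\,(1-|k|/Q)_+\,d\mu,\qquad k\in\mathbf Z,$$
*for all centered $f,g\in L^2(\mu)$.*

**Proof.** Take a Poisson process of points $(s,x,y)$, with $s\in\mathbf Z$ and $0<y<1$. Its intensity is the product of counting measure, $\mu(dx)/Q(x)$ and Lebesgue measure. Such a point has mark $x$ and height $y$, and covers the sites $s,\ldots,s+Q(x)-1$. The marks of the points covering a given site have intensity $\mu$. Let $V_i$ be the mark of the lowest point covering $i$. If there is none, let $V_i$ be the $i$th term of an independent i.i.d. sequence with law $\mu$. Then $\{V_i\}$ is stationary with marginal $\mu$.

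Let $k\ge1$. The marks of the points covering both $0$ and $k$ have intensity $(1-k/Q)_+\mu$, of total mass $\pi\le\mu(Q>k)$. Recomputing $\{V_i\}_{i\ge k}$ without these points gives a sequence independent of $\{V_i\}_{i\le0}$. It differs from the original with probability at most $\pi$. Hence $\alpha(k)\le\pi$.

The points covering at least one of $0$ and $k$ have total intensity $\lambda=2-\pi\in[1,2]$. If there are none, $V_0$ and $V_k$ are conditionally independent with law $\mu$. If the lowest of them covers only one of the two sites then, given that point, the value at the other site has law $\mu$. Neither case contributes to $Ef(V_0)g(V_k)$. The remaining case gives the formula, with $c_k=(1-e^{-\lambda})/\lambda$. Finally set $c_0=1$ and $c_{-k}=c_k$. ∎

**Proof.** (Theorem 3) Let $t_0=0$, $S(t_j)=2^{-j}$, $I_j=(t_{j-1},t_j]$ and $\theta_j=\theta(t_j)$. In each model $\theta/S^2$ is nondecreasing, so $\theta_{j-1}/4\le\theta\le4\theta_j$ on $I_j$. Since $\Lambda(I_j)=\log2$, condition (4) is equivalent to
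$$\sum_je^{-\epsilon/\theta_j}<\infty\quad\text{for every }\epsilon>0 .\tag{A.8}$$
In particular (4) implies that $\theta$ is bounded and tends to $0$ at $\tau$.

*Step 1: Assumption 2(i) holds, with or without (4).* In all three models $\{X_i\}$ has $\alpha(k)=O(k^{-\nu})$. For (B) we use that the coefficient of a pair of independent sequences is at most the sum of their coefficients [3]. Bounded stationary sequences with $\sum\alpha(k)<\infty$ satisfy the central limit theorem [14]. So the finite dimensional distributions of $n^{1/2}L_n$ converge to those of $L$.

For tightness on $[0,b]$, where $\Lambda(b)>0$, split it into $m\ge\Lambda(b)$ intervals $[s,s']$ of equal $\Lambda$-measure. On each apply Lemma 2, with rate $Kk^{-\nu}$ and $p=\Lambda(b)/m$, to $f_i(t)=Y(b)(\ell_t^\pm-\ell_s^\pm)(X_i)$. The probability that $n^{1/2}L_n$ oscillates by more than $\epsilon$ on one of the intervals has upper limit at most $Km\exp(-c\epsilon^2m^{1-1/\nu})$, with $c$ depending on $b$. This tends to $0$ as $m\to\infty$.

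*Step 2: (4) implies Assumptions 1 and 2(ii).* Let $|f|\le1_{\{z>t\}}$. In (A) and (C), apply (A.6) to the positive and negative parts of $f$. This shows that we can take $e_n^2=K\theta/(nS^2)$ and $\kappa=1/2$.

In (B), condition on $\{T_i\}$. Only the terms with $T_i>t$ can be nonzero. They form an admissible sequence, and each has conditional absolute mean at most $\bar G(t)$. By (A.6), the expected conditional variance of $P_nf$ is at most $KY(t)q(\bar G(t))/n$. Also $|E(f(X_i)|T_i)|\le\bar G(t)1_{\{T_i>t\}}$. So by (A.6) the conditional mean of $P_nf$ has variance at most $K\bar G(t)^2S(t)^{1-1/\nu}/n$. We can therefore take
$$e_n^2=\frac{K(\theta+S^{1-1/\nu}Y^{-2\kappa})}{nS^2},\qquad\kappa=\frac{1-1/\nu}8 .$$
Here $S^2/Y\le\theta\le K$, so $S^{1-1/\nu}Y^{-2\kappa}\le KS^{4\kappa}$.

In all three models $nS^2e_n^2$ does not depend on $n$ and tends to $0$ at $\tau$. This gives Assumption 2(ii).

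*Step 3: (4) implies (1).* Put
$$W_{n,j}=n^{1/2}2^{-j}\sup_{t\in I_j}|L_n(t)-L_n(t_{j-1})|,\qquad\vartheta_j=\max(\theta_j,2^{-j(1-1/\nu)}).$$
The $\vartheta_j$ also satisfy (A.8). We claim that for $2^j\le n$,
$$P(W_{n,j}>\epsilon)\le K\exp(-c\epsilon^2/\vartheta_j)+K(4^j\vartheta_j/n)^c.\tag{A.9}$$
The functions $f_i(t)=Y(t_j)(\ell_t^\pm-\ell_{t_{j-1}}^\pm)(X_i)$, $t_{j-1}\le t\le t_j$, take values in $[0,1]$ and have mean at most $Y(t_j)$. In (A) and (C), apply Lemma 2 with $p=Y(t_j)$. Then $4^{-j}q(p)/p=\theta_j$ and $N=n4^{-j}/\theta_j$, and (A.9) follows.

In (B), the function $E(\ell_t^\pm(X_i)|T_i)$ is the version of $\ell_t^\pm$ for the uncensored observation $T_i$. Its contribution to $W_{n,j}$ satisfies (A.9), by case (A) with $\bar G\equiv1$ and rate $Kk^{-\nu}$. It remains to treat the $f_i$ centered conditionally on $\{T_i\}$.

Let $n'=\lceil4n2^{-j}\rceil\le5n2^{-j}$. By (A.6) and Chebyshev's inequality, more than $n'$ of $T_1,\ldots,T_n$ exceed $t_{j-1}$ with probability at most $K4^j\vartheta_j/n$. Otherwise at most $n'$ of the $f_i$ can be nonzero, and each has conditional mean at most $p=\bar G(t_j)$. Pad them with zeros to length $n'$ and apply Lemma 2 conditionally. Since
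$$\frac{n^{1/2}2^{-j}\sqrt{n'p\,q(p)}}{nY(t_j)}\le\sqrt{5\theta_j},\qquad\frac{n'p}{q(p)}\ge\frac{n4^{-j}}{\theta_j},$$
we obtain (A.9) in this case too.

Now let $k>j_0$, $t\in I_k$ and $S(t)\ge\eta n^{-1/2}$. Then $2^k\le2n^{1/2}/\eta$, and
$$n^{1/2}S(t)|L_n(t)|\le2\sum_{j\le k}2^{j-k}W_{n,j}\le2^{1+j_0-k}\sum_{j\le j_0}W_{n,j}+4\max_{j>j_0,\ 2^j\le2n^{1/2}/\eta}W_{n,j}.$$
By (A.9), for large $n$ the maximum exceeds $\epsilon$ with probability at most
$$K\sum_{j>j_0}\exp(-c\epsilon^2/\vartheta_j)+K\eta^{-2c}\sup_{j>j_0}\vartheta_j^c,$$
which tends to $0$ as $j_0\to\infty$. For fixed $j_0$ the sum over $j\le j_0$ is $O_P(1)$ by Step 1, and its coefficient tends to $0$ as $t\uparrow\tau$. This proves (1), and Theorem 2 gives the first assertion.

*Step 4: construction of the counterexamples.* Suppose (4) fails. Then $\bar G(t)\to0$ as $t\uparrow\tau$, since otherwise $\theta\le KS^{1-1/\nu}$ and (4) would hold. Let $\mu$ be the law of $(T,C)=(T_0,C_0)$ and let $Z=\min(T,C)$. Each of $Y(Z)$, $S(T)$ and $\bar G(C)$ is uniform on $(0,1)$. For a uniform $U$ we have $P(q(U)>k)\le\alpha_k$.

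For (A), apply Lemma 3 to $\mu$ and $Q=q(Y(Z))$. For (C), take an i.i.d. sequence, which is the case $Q\equiv1$. The limit in Step 1 can then be represented as $L(t)=\mathbb W(\ell_t)$. Here $\mathbb W$ is the centered Gaussian noise with $E\,\mathbb W(f)\mathbb W(g)=\int fgw\,d\mu$, and
$$w=\sum_kc_k(1-|k|/Q)_+\ge2Q/5 .$$

For (B), apply Lemma 3 independently to $F$ with $Q_1=q(S(T))$ and to $G$ with $Q_2=q(\bar G(C))$. Write $\ell_t=\ell_t'+\ell_t''$, where $\ell'_t=E(\ell_t|T)$. A direct computation gives $E(\ell_t|C)=0$, so $\ell''_t$ has conditional mean zero given either coordinate. It thus lies in the closed span in $L^2(\mu)$ of products $f(T)g(C)$ of centered functions. For such products the covariances of Lemma 3 multiply, and covariances with functions of the lifetimes alone vanish. Hence $L(t)=L'(t)+\mathbb W(\ell''_t)$, where $L'$ is a Gaussian process independent of $\mathbb W$, and now
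$$w=\sum_kc_kc_k'(1-|k|/Q_1)_+(1-|k|/Q_2)_+\ge c\min(Q_1,Q_2).$$

In (A) and (C) put $L'=0$ and $\ell''=\ell$. In all cases the function $\Delta_j=\ell''_{t_j}-\ell''_{t_{j-1}}$ vanishes on $\{T\le t_{j-1}\}$. On $\{T\in I_j,\ C\ge T\}$ we have
$$\ell_{t_j}-\ell_{t_{j-1}}\ge\frac{1-\log2}{Y(T)},$$
and in (B) the term subtracted from it is at most $1/S(T)=\bar G(T)/Y(T)$. So $\Delta_j\ge1/(4Y(T))$ on this set for large $j$.

Put $\zeta_j=2^{-j}\mathbb W(\Delta_j1_{\{T\in I_j\}})$. Let $w_j$ be the value at $t_{j-1}$ of $q(Y)$ in (A) and (C), and of $\min(q(S),q(\bar G))$ in (B). For large $j$,
$$\operatorname{Var}\zeta_j\ge c\,4^{-j}w_j\int_{I_j}\frac{d\Lambda}Y\ge c\,w_j\frac{S(t_{j-1})}{\bar G(t_{j-1})}\ge c\min(1,\theta_{j-1}).\tag{A.10}$$
For the last inequality in (B), distinguish whether or not $S\le\bar G$ at $t_{j-1}$.

*Step 5: failure of convergence.* Suppose that a subsequence of $n^{1/2}(S_n-S)$ converges in $\mathbf D$. On compact intervals Theorem 1 applies, with $e_n^2=KY^{-1-1/\nu}/n$ by (A.6). So by Step 1 the limit has the finite dimensional distributions of $-SL$. Its paths have a limit at $\tau$, and therefore
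$$A_j=2^{-j}(L(t_j)-L(t_{j-1}))=(SL)(t_j)-\tfrac12(SL)(t_{j-1})$$
converges almost surely.

Let $\mathcal H_j$ be generated by $L'$ and by the restriction of $\mathbb W$ to $\{T>t_j\}$. Then $\zeta_j$ is independent of $\mathcal H_j$, while $A_j-\zeta_j$ and all $A_k$ with $k>j$ are $\mathcal H_j$-measurable. Also $P(|\zeta_j+x|\le\epsilon)\le P(|\zeta_j|\le\epsilon)$ for every $x$. Successive conditioning gives
$$P(|A_j-A_{j+1}|\le\epsilon\text{ for all }j\ge j_0)\le\prod_{j\ge j_0}P(|\zeta_j|\le\epsilon).$$
The left side is positive for large $j_0$. Hence $\sum_jP(|\zeta_j|>\epsilon)<\infty$ for every $\epsilon>0$. A standard normal variable exceeds $x\ge0$ with probability at least $ce^{-x^2}$. So (A.10) yields (A.8), a contradiction. ∎

**Proof.** (Theorem 4) *Necessity.* The oscillation of a function on $[b,\tau)$ is a continuous functional on $\mathbf D$, and it decreases to $0$ as $b\uparrow\tau$. Given $\epsilon>0$, weak convergence therefore yields a $b$ such that, for large $n$, the oscillation of $S_n-S$ on $[b,\tau)$ is less than $\epsilon a_n$ with probability greater than $1/2$.

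With probability at least $1/2$, none of $Z_1,\ldots,Z_n$ exceeds $x_{2n}$. Then $S_n$ is constant on $[x_{2n},\tau)$, and for large $n$ the oscillation is at least $S(x_{2n})$. Hence $S(x_{2n})=o(a_n)$. This gives (5), since $S$ is monotone and $a_n$ is regularly varying.

*Variance bounds.* Fix $0<\kappa<rd/4$ and put $\lambda=\kappa/(1-\kappa)$. Let $|f|\le1$ and $E|f(X_0)|\le x$. By the definition of $r$,
$$E(f(X_0)|\xi_0)=Ef(X_0)+\sum_{j\ge r}b_jh_j(\xi_0)/\sqrt{j!}.$$
Nelson's hypercontractive inequality [17] bounds $\sum_j\lambda^jb_j^2$ by the squared $L^{1+\lambda}$-norm of this function, and hence by $x^{2(1-\kappa)}$.

With $\varrho_k=\operatorname{Cov}(\xi_0,\xi_k)$, the covariance of $f(X_0)$ and $f(X_k)$ for $k\ne0$ is $\sum_{j\ge r}b_j^2\varrho_k^j$. When $|\varrho_k|\le\lambda$, this is at most $(|\varrho_k|/\lambda)^rx^{2(1-\kappa)}$ in modulus. If $J(f)h_r(\xi_i)$ is subtracted from $f(X_i)$, the exponent $r$ improves to $r+1$. The finitely many other lags contribute at most $x$ each.

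Put $R_nf=P_nf-Ef(X_0)-J(f)\bar h_n$. By regular variation and $rd<1$,
$$\frac1n\sum_{k\le n}|\varrho_k|^r\le Ka_n^2,\qquad\frac1n\sum_{k\le n}|\varrho_k|^{r+1}\le Ka_n^2n^{-2c}.$$
Thus
$$\begin{aligned}|J(f)|&\le Kx^{1-\kappa},\\ (\operatorname{Var}P_nf)^{1/2}&\le K\big((x/n)^{1/2}+a_nx^{1-\kappa}\big),\\ \|R_nf\|_2&\le K\big((x/n)^{1/2}+a_nn^{-c}x^{1-\kappa}\big).\end{aligned}\tag{A.11}$$
In particular Assumption 1 holds with $e_n=K((nY)^{-1/2}+a_nY^{-\kappa})$.

*Sufficiency.* Let $s_i$ be as in the proof of Theorem 1. By (5), $S(s_i)=\omega_ia_{2^i}$ with $\omega_i\to0$. Since $2\kappa<rd/2<1/2$, Potter's bounds for regularly varying sequences give
$$S(s_i)\le K2^{-2\kappa i},\qquad\frac{S(s_i)}{a_n}\le K\omega_i(n2^{-i})^{1/2-c}\quad\text{for }2^i\le n.\tag{A.12}$$
For large $n$, (5) shows that every $t$ with $S(t)\ge\eta a_n$ satisfies $t<x_n$. Such a $t$ lies in some $[s_i,s_{i+1}]$ with $2^i\le n$, and there $a_n^{-1}Se_n\le K(\omega_i+2^{-\kappa i})$. Since also $n^{-1/2}=o(a_n)$, Assumption 2(ii) holds.

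We have $L_n(t)=J(\ell_t)\bar h_n+R_n\ell_t$. Put $p=2^{-i}$. The functions $f_t=(p/2)(\ell_t^\pm-\ell_{s_i}^\pm)$, $s_i\le t\le s_{i+1}$, increase with $t$, take values in $[0,1]$ and have mean at most $p$. By (A.11), $J(\ell_t)$ is continuous and $|J(\ell_t)|\le KY(t)^{-\kappa}$. So $S(t)J(\ell_t)\to0$ at $\tau$, by (A.12). Assumption 2(i) and condition (1) will therefore follow once we show that
$$E\sup_{t\le x_n}S(t)|R_n\ell_t|=o(a_n).\tag{A.13}$$

Let $np\ge1$. Split $[s_i,s_{i+1}]$ into $2^m$ cells of equal $\Lambda$-measure, where $np\le2^m<2np$. Apply (A.1) and (A.11) to the increments of $f_t$ at each of the $m+1$ dyadic levels. The maximum of $|R_nf_t|$ over the grid points then has expectation at most
$$K(m+1)\big((p/n)^{1/2}+a_nn^{-c}p^{1-\kappa}\big).$$
By monotonicity and (A.11), passing from the grid to all $t$ adds at most $n^{-1}+Kn^{\kappa-1}|\bar h_n|$. Since $n^\kappa a_n\to0$, this has expectation at most $K/n\le K(p/n)^{1/2}$. Hence
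$$E\sup_{s_i\le t\le s_{i+1}}|R_n(\ell_t-\ell_{s_i})|\le K\log(2np)\big((np)^{-1/2}+a_nn^{-c}p^{-\kappa}\big).$$
Multiply by $S(s_i)/a_n$ and sum over $2^i\le n$. By (A.12), the left side of (A.13), divided by $a_n$, is at most
$$K\sum_{2^i\le n}\omega_i(n2^{-i})^{-c}\log(2n2^{-i})+Kn^{-c}\log(2n).$$
The coefficients of the $\omega_i$ have bounded sum, and each tends to $0$ as $n\to\infty$. Since $\omega_i\to0$, this proves (A.13). Theorem 2 completes the proof. ∎
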